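# QP Based PINN Training Clips Its Own Multiplier: The Exact Data Tolerance at a Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic program based gradient descent (QPGD) trains a physics-informed neural network by minimizing the physics loss subject to a tolerance $\delta$ on the data misfit. Its convergence theory requires a learning rate $\gamma$ that vanishes with $\delta$. We ask which tolerance the scheme enforces when $\gamma$ is not reduced accordingly. For smooth nonconvex losses with a full rank data Jacobian, we prove that a single learning rate keeps the misfit under control for all tolerances down to zero. We then identify the outcome exactly. As $\gamma\to0$, under a random perturbation that may be smaller than any power of $\gamma$, the misfit equals $(1+o(1))\max\{\delta,\gamma\mu\|\nu\|/2\}$ at all but a vanishing fraction of the iterations. Here $\nu$ is the multiplier of the interpolation problem and $\mu$ is the top eigenvalue of a deflated tangent kernel. Equivalently, QPGD clips its data weight at $2/(\gamma\mu)$. This level can exceed the largest stable static weight by an arbitrary factor.

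## 1. Introduction

Physics-informed neural networks (PINNs) (Raissi et al., 2019) fit a differential equation and a set of measurements at the same time. With noisy measurements the two goals conflict. Williams, Leon and Scheinker (2024) resolve the conflict by minimizing the physics loss while holding the misfit below the noise level $\delta$. Their scheme, QPGD, recomputes the weight of the data loss at each step from a control barrier condition (Ames et al., 2016).

Accurate data are the difficult case for this design. The constraint gradient has size $O(\delta)$ on the feasible set, and the weight needed to hold the constraint grows like $1/\delta$. For a fixed initial misfit, the convergence argument of Williams et al. asks for $\gamma=O(\delta^2)$. They also mention clipping the weight as a way to help stability.

We study what happens with neither precaution. QPGD turns out to replace $\delta$ by an explicit tolerance determined by the learning rate. The requested tolerance is met, to leading order, exactly when $\gamma\le 2\delta/(\mu\|\nu\|)$.

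QPGD discretizes the safe gradient flow (Allibhoy and Cortés, 2023). It is closely related to dynamic barrier descent (Gong et al., 2021) and to velocity constrained descent (Muehlebach and Jordan, 2022). Discrete guarantees for this family typically tie the step to a bound on the multiplier, or use a line search (Wang and Fazlyab, 2025). The closest result that allows unbounded multipliers is due to Cao et al. (2025). With a different barrier term and no rank assumption, they show that some iterate has a constraint gradient at most of the order of the step. That is an upper bound, and it does not determine where the iterates settle.

The mechanism we find is an edge of stability (Cohen et al., 2021) with self-stabilization (Damian et al., 2023). Its nearest analogue occurs for scale invariant losses, where weight decay shrinks the parameters and tangential oscillations enlarge them (Lyu et al., 2022). Arora et al. (2022) use small injected noise, as we do, to analyze normalized gradient descent. These analyses assume a single critical eigenvalue. Central flows (Cohen et al., 2025; Regis and Chewi, 2026) model several critical eigenvalues through complementarity conditions. We prove a complementarity law for QPGD itself. It needs no spectral gap, no convexity, and no initialization near a solution.

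## 2. Problem Statement and Intuition

Let $f:\mathbb R^n\to\mathbb R$ be the physics loss and let $r:\mathbb R^n\to\mathbb R^N$ collect the normalized errors at $N\ge2$ measurement points. The training problem is

$$
\min_\theta f(\theta)\quad\text{subject to}\quad g(\theta):=\tfrac12\big(\|r(\theta)\|^2-\delta^2\big)\le0 .
\tag{1}
$$

This is the mean square constraint of Williams et al. Our $\delta$ is their $z\delta$, and the factor $\frac12$ does not affect the iterates. With $y_+=\max\{y,0\}$, the QPGD direction is

$$
F=\nabla f+\alpha\nabla g,\qquad 
\alpha=\frac{(cg-\nabla f^T\nabla g)_+}{\|\nabla g\|^2},
\tag{2}
$$

where $c>0$ is fixed and $\alpha=0$ if $\nabla g=0$. We omit their safeguard $\epsilon_\alpha$ in the denominator. For $\delta>0$, it has no effect once it is small enough.

Let $J$ be the Jacobian of $r$, and define

$$
K=JJ^T,\qquad \nu=-K^{-1}J\nabla f,\qquad 
\mu=\lambda_{\max}\!\Big(K-\frac{K\nu\nu^TK}{\nu^TK\nu}\Big),
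\tag{3}
$$

the last when $\nu\ne0$. The matrix $K$ is the tangent kernel on the measurement points. By eigenvalue interlacing, $\mu$ lies between its two largest eigenvalues.

The following heuristic suggests the answer. Wherever $F=0$ we have $\alpha r=\nu$, so the weight is $\|\nu\|/\|r\|$. The barrier condition pulls $\|r\|$ toward $\delta$, and the weight rises. Along the level set of $g$, the stiffest mode of the linearized update has a factor close to $1-\gamma\alpha\mu$. Once $\gamma\alpha\mu>2$, this mode oscillates and grows. Steps tangent to the level set increase the misfit, which lowers the weight again.

Two effects could spoil this balance. A slowly drifting system can remain on an unstable branch long after crossing a period doubling threshold (Baesens, 1991). A burst of oscillation could also throw the misfit far above the threshold. The proof has to exclude both.

## 3. Uniform Stability and the Effective Tolerance

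We consider the update law

$$
\theta^{(t+1)}=\theta^{(t)}-\gamma F(\theta^{(t)})+\sigma\xi_t ,
\tag{4}
$$

where the $\xi_t$ are independent and uniform on the unit ball. The case $\sigma=0$ is QPGD in exact arithmetic. Fix $0<\bar\delta\le\bar\rho$ and put $\Omega=\{\|r\|\le2\bar\rho\}$. Throughout, $0\le\delta\le\bar\delta$ and $\|r(\theta^{(0)})\|\le\bar\rho$.

**Assumption 1.** The functions $f$, $\nabla f$ and $J$ are bounded, and $\nabla f$ and $J$ are Lipschitz, on the set of points within distance one of $\Omega$.

**Assumption 2.** There is $\kappa>0$ such that $K\succeq\kappa I$ on $\Omega$.

**Assumption 3.** There is $l_f>0$ such that $\|\nabla f\|\ge l_f$ whenever $\|r\|\le2\bar\delta$.

Assumption 2 says that the network can adjust its $N$ predictions independently. Assumption 3 says that the physics and the data conflict. The feasible set may be unbounded or disconnected, and minimizers need not be isolated.

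**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $\gamma^*,C>0$, independent of $\delta$ and $\theta^{(0)}$, such that for $\gamma\le\gamma^*$ and $0\le\sigma\le\gamma^2$ every trajectory of (4) has the following properties.*

*(i) For all $t$,*
$$
\|r(\theta^{(t)})\|\le\delta+C\gamma+(1-\gamma c/4)^t\big(\|r(\theta^{(0)})\|-\delta\big)_+ .
$$

*(ii) For all $T\geq 1$,*
$$
\frac1T\sum_{t<T}\big(\|F\|^2+\alpha|g|\big)(\theta^{(t)})\le C\Big(\gamma+\frac1{\gamma T}\Big).
$$

*(iii) If $\sigma=0$ and $\delta\ge C\gamma$, then the KKT residuals $F$, $g_+$ and $\alpha g$ tend to zero.*

Our main result determines the misfit to leading order.

**Theorem 2.** *Let Assumptions 1–3 hold. Let $\gamma\to0$, and let $\delta,\theta^{(0)},\sigma,T$ depend on $\gamma$ in any way such that*

$$
\sigma=o(\gamma^2),\qquad \gamma\log(1/\sigma)\to0,\qquad \frac{\gamma T}{\log(1/\gamma)}\to\infty .
\tag{5}
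$$

*Draw $k$ uniformly from $\{0,\dots,T-1\}$, independently of the $\xi_t$, and evaluate all functions at $\theta^{(k)}$. Then $\nu\ne0$ with probability tending to one, and in probability*

$$
\frac{\|r\|}{\max\{\delta,\ \gamma\mu\|\nu\|/2\}}\to1,\qquad
\frac{\alpha}{\min\{\|\nu\|/\delta,\ 2/(\gamma\mu)\}}\to1,\qquad
\nabla f+\alpha\nabla g\to0 .
$$

For $\delta=0$ we read $\|\nu\|/\delta=\infty$. Complete proofs are in the appendix.

The main tool is a family of Lyapunov functions of the rescaled residual $x=r/\gamma$,

$$
V_\tau(x)=\tfrac12\|x-\tau\nu\|^2+\text{a cubic correction},\qquad \tau>\mu/2 .
$$

The fast part of the update does not increase $V_\tau$ on a ball around $\tau\nu$ with radius of order $\sqrt{\tau-\mu/2}$. When $\tau$ is close to $\mu/2$, this ball reaches well past the stability threshold. It follows that infeasible iterates can spend time on the stable side only if they also spend time on the unstable side. The perturbation rules out the latter.

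**On implementation:** The perturbation may be as small as $\exp(-\gamma^{-1/2})$, and it can be read as an idealized rounding error. Computing $\mu$ and $\nu$ requires $\nabla f$, the $N$ rows of $J$, and $N\times N$ linear algebra. With few measurements one can therefore monitor $\gamma\mu\|\nu\|/2$ during training. When it exceeds $\delta$, the misfit is set by the learning rate, and to leading order it depends on neither $\delta$ nor $c$.

## 4. Case Study: Two Measurements

First take $n=N=2$, $r(\theta)=\theta$ and $f(\theta)=-\theta_1$. Then $\nu=e_1$ and $\mu=1$, and the unperturbed update is

$$
\theta^+=(1-\gamma\alpha)\theta+\gamma e_1,\qquad \alpha=(cg+\theta_1)_+/\|\theta\|^2 .
$$

For $\delta<\gamma/2$ and $\gamma c<4$, substitution shows that

$$
\theta_\pm=\Big(\frac\gamma2,\ \pm\sqrt{\frac{\gamma c\,(\gamma^2/4-\delta^2)}{4-\gamma c}}\Big)
$$

is an orbit of period two with $\alpha=2/\gamma$. Its misfit is $(1+O(\gamma))\gamma/2$, in agreement with Theorem 2.

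For $0<\delta<\gamma/2$, the solution $(\delta,0)$ of (1) remains a fixed point, although it is unstable. Theorem 2 covers every initial point, so it would be false with $\sigma=0$.

Next take $r=J\theta$ and $f=-r_1$, with

$$
K=\begin{pmatrix}1&q\\q&1\end{pmatrix},\qquad 0\le q<1 .
$$

Values of $q$ near one model two nearby sensors. Here $\nu=e_1$ and $\mu=1-q^2$. Gradient descent on a static loss $f+\lambda g$ has its stationary point at $r=e_1/\lambda$. That point is stable only if $\gamma\lambda(1+q)\le2$.

| | Data weight | Misfit |
|---|---|---|
| Stable static loss | at most $\dfrac{2}{\gamma(1+q)}$ | at least $\dfrac{\gamma(1+q)}2$ |
| QPGD with $\delta=0$, as $\gamma\to0$ | $\dfrac{2}{\gamma(1-q^2)}$ | $\dfrac{\gamma(1-q^2)}2$ |

At the same learning rate, the misfit of QPGD is $1-q$ times the best value available to a stable static weight. The gain arises because the QP controls the direction $\nabla g$ itself, so curvature in that direction does not limit the step.

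## 5. Conclusion

QPGD does not need a learning rate adapted to the noise level in order to keep the misfit under control. When the data are more accurate than the learning rate can resolve, the scheme holds its weight at $2/(\gamma\mu)$ and its misfit at $\gamma\mu\|\nu\|/2$.

The result concerns the plain update, without Adam, and gives no rate for the $o(1)$ terms. We do not know whether the law holds with $\sigma=0$ for almost every initial point.

## Appendix

Constants $C$ may change from line to line and do not depend on $\gamma$. Up to the end of the proof of Theorem 1, they do not depend on $\delta$ either. A superscript $+$ denotes the value after one step.

**Rescaled dynamics.** On $\Omega$ we have $\|\nabla g\|\ge\sqrt\kappa\|r\|$ and $g_+\le\|r\|(\|r\|-\delta)_+$. Thus (2) gives

$$
\|F\|\le C,\qquad \alpha\|r\|\le C,\qquad \alpha g_+\le C(\|r\|-\delta)_+ .
\tag{6}
$$

It also gives $\nabla g^TF\ge cg$, with equality when $\alpha>0$. Set

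$$
x=r/\gamma,\quad d=\delta/\gamma,\quad a=\gamma\alpha,\quad G=\tfrac12(\|x\|^2-d^2),\quad w=ax-\nu,\quad u=\nabla f+J^T\nu .
$$

Then $Ju=0$ and $F=u+J^Tw$, so $\|F\|^2=\|u\|^2+w^TKw$. Moreover,

$$
a=\frac{(\nu^TKx+\gamma cG)_+}{x^TKx},\qquad x^TKw\ge\gamma cG,\qquad \nu^TKw=\gamma c\,aG-w^TKw .
\tag{7}
$$

The middle relation is an equality when $a>0$.

Put $\omega=\|F\|+\sigma/\gamma^2$, which is bounded. If $\theta,\theta^+\in\Omega$, Taylor expansion of $r$ gives

$$
x^+=x-Kw+e,\qquad \|e\|+\|J^+-J\|+\|\nu^+-\nu\|\le C\gamma\omega .
\tag{8}
$$

**Proposition 3 (Energy Inequality).** *Let $\bar K=\sup_\Omega\|K\|$ and $E=\frac12\|x-\bar K\nu\|^2$. If $\theta,\theta^+\in\Omega$, then*

$$
E^+-E\le-\gamma cG-\tfrac12\bar K\,w^TKw+C\gamma(1+\|x\|).
\tag{9}
$$

*Proof.* By (8),

$$
E^+-E\le-x^TKw+\bar K\nu^TKw+\tfrac12\|Kw\|^2+C\gamma(1+\|x\|).
$$

Now use (7), together with $\|Kw\|^2\le\bar K\,w^TKw$ and $aG\le a\|x\|^2\le C\|x\|$. ∎

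**Proof of Theorem 1.** (i) Let $y=\sqrt{2E}$, so that $|y-\|x\||\le C$. By (9),

$$
(y^+)^2\le y^2-\gamma c(y^2-d^2)+C\gamma(1+y).
$$

If $y\ge d+C_1$ for a sufficiently large constant $C_1$, the right side is at most $y^2-\frac{\gamma c}2y(y-d)$. In that case $y^+-d\le(1-\gamma c/4)(y-d)$. Otherwise (8) gives $y^+\le d+C_1+C$.

This proves (i) for as long as the iterates remain in $\Omega$. The bound in (i) is at most $\bar\rho+C\gamma$, and one step changes $r$ by $O(\gamma)$. By induction, the iterates never leave $\Omega$ when $\gamma$ is small.

(ii) Since $\nabla f^TF=\|F\|^2-c\alpha g$, for small $\gamma$ we have

$$
f^+\le f-\tfrac\gamma2\|F\|^2+\gamma c\,\alpha g+C\sigma .
\tag{10}
$$

Write $\alpha g=2\alpha g_+-\alpha|g|$. By (6) and (i), $\sum_{t<T}\alpha g_+\le C(\gamma T+1/\gamma)$. Summing (10) proves (ii).

(iii) We use the penalty function $f+\beta g_+$ of Williams et al. By (6), we can choose $\beta=1+C/\delta$ so that $\beta\ge\alpha+1$ wherever $g>0$. Combine (10) with

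$$
g(\theta^+)\le(1-\gamma c)g(\theta)+C\gamma^2\|F\|^2 .
$$

When $\gamma$ and $\gamma/\delta$ are small enough, each step decreases $f+\beta g_+$ by at least

$$
\tfrac\gamma4\|F\|^2+\gamma c\big(g_++\alpha(-g)_+\big).
$$

The penalty function is bounded below, so these terms tend to zero. Also $\alpha g_+\le\beta g_+\to0$. ∎

**The limiting law.** From now on the hypotheses of Theorem 2 hold. We use limits of occupation measures, a standard device for systems with two time scales (Artstein and Vigodner, 1996).

Let $T_0=\lceil4(\gamma c)^{-1}\log(1/\gamma)\rceil$. Since $T_0=o(T)$, we may take $k$ uniform on $\{T_0,\dots,T-1\}$. For $t\ge T_0$, Theorem 1(i) gives $\|x_t\|\le d+C$. Expectations below are over both $k$ and the perturbations.

By Theorem 1(ii), $\mathbb E\omega_k\to0$. Hence $u_k,w_k\to0$ in probability. Since $J^T\nu=u-\nabla f$, Assumption 3 bounds $\|\nu_k\|$ away from zero with probability tending to one. The identity $ax=\nu+w$ then shows that $a_k>0$ with probability tending to one.

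It is enough to prove the theorem along subsequences on which $d$ has a limit. The case $d\to\infty$ is treated at the end. Until then the limit is finite, so $x_t$ and $G_t$ are bounded for $t\ge T_0$. Summing (9) gives

$$
\mathbb E\|w_{k+j}\|^2\le C\gamma\qquad\text{for every }j\ge0 .
\tag{11}
$$

Pass to a further subsequence on which the law of $(J,\nu,x)$ at time $k$ converges to a compactly supported measure $\pi$. On its support, $\nu\ne0$ and $x=s\nu$ for some $s\ge0$. We regard $\pi$ as the law of $(J,\nu,s)$, where $s$ is the limit of $1/a$. Under $\pi$, the symbol $d$ denotes the limiting value and $G=\frac12(s^2\|\nu\|^2-d^2)$.

We will show that, $\pi$-almost surely,

$$
s\ge\mu/2,\qquad G\ge0,\qquad G\cdot(s-\mu/2)=0 .
\tag{12}
$$

**Proposition 4 (No Mass on the Unstable Side).** *On the support of $\pi$, $s\ge\mu/2$.*

*Proof.* Suppose $(J_0,\nu_0,s_0)$ is in the support and $s_0<\mu_0/2$. For a small fixed $\eta>0$, call a point of $\Omega$ *good* if $a>0$ and

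$$
\|F\|,\ \ \|J-J_0\|,\ \ \|\nu-\nu_0\|,\ \ |1/a-s_0|\ \le\ \eta .
$$

At good points $x=(\nu+w)/a$ is bounded, so $r=O(\gamma)$. By (5) we can choose integers $m$ with $m\gamma\to0$ and $m/\log(1/\sigma)\to\infty$. Let $\mathcal G$ be the event that $\theta^{(k+1)},\dots,\theta^{(k+m)}$ are all good.

*Step 1: $\liminf\mathbb P(\mathcal G)>0$.* By (11), $\sum_{j=0}^m\|w_{k+j}\|^2\to0$ in probability. During this window $\theta$ moves by $O(m\gamma)$, so $J,\nu,u$ change by $o(1)$. Hence, with probability tending to one, $F=o(1)$ and $a>0$ throughout the window.

Where $a>0$, (7) and (8) give

$$
\|x^+\|^2=\|x\|^2+\|Kw\|^2+O(\gamma).
$$

Thus $\|x\|$ changes by $o(1)$ over the window, and so does $1/a=\|x\|/\|\nu+w\|$. Every neighborhood of $(J_0,\nu_0,s_0)$ has positive $\pi$-measure, which proves the claim.

*Step 2: differences between good points.* Let $\theta,\theta'$ be good, with $z=\theta-\theta'$ and $\|z\|\le\eta$. Write $p=\nabla g(\theta)$ and $p'=\nabla g(\theta')$. By symmetry, assume $\|p\|\ge\|p'\|$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $p^\perp$ and $(J_0^T\nu_0)^\perp$. For $\gamma\le\eta$,

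$$
p-p'=J_0^TJ_0z+O(\eta\|z\|),\qquad \Pi=\Pi_0+O(\eta),\qquad 1/\|p'\|\le C\alpha' .
$$

The last two relations follow from $\alpha\nabla g=J^T(\nu+w)=J_0^T\nu_0+O(\eta)$.

Put $M=\Pi_0J_0^TJ_0$. We have

$$
F-F'=\nabla f-\nabla f'+\alpha'(p-p')+(\alpha-\alpha')p,
$$

and therefore

$$
\Pi(F-F')=\alpha'\big(Mz+O(\eta\|z\|)\big)+O(\|z\|).
$$

For the remaining component, the barrier equalities at the two points give

$$
p^T(F-F')=c(g-g')-(p-p')^TF' .
$$

Since $|g-g'|\le C\|p\|\|z\|$, that component has norm at most $C(1+\eta\alpha')\|z\|$. Finally, $1/\alpha'=O(\gamma)$ and $1/a'=s_0+O(\eta)$. Together these estimates yield

$$
z-\gamma(F-F')=a'\big[(s_0I-M)z+O(\eta\|z\|)\big],\qquad a'\ge\frac1{s_0+\eta}.
\tag{13}
$$

This includes the case $s_0=0$.

*Step 3: $\mathbb P(\mathcal G)\to0$.* We use the two-trajectory argument of Jin et al. (2017). The nonzero eigenvalues of $M$ are those of $J_0\Pi_0J_0^T$, which is the deflated matrix in (3). So $s_0I-M$ has the eigenvalue $s_0-\mu_0$, of modulus $\mu_0-s_0>s_0$. Its other eigenvalues have strictly smaller modulus.

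Split $z=z_1+z_2$ along the generalized eigenspace of $s_0-\mu_0$ and the complementary invariant subspace. Choose $\varrho<\mu_0-s_0$ larger than $s_0$ and larger than all the other moduli. In adapted norms, $s_0I-M$ multiplies $\|z_1\|$ by more than $\varrho$ and $\|z_2\|$ by less than $\varrho$. For small $\eta$, the map (13) therefore preserves the cone $\|z_2\|\le\|z_1\|$. On that cone it multiplies $\|z_1\|$ by at least $\Lambda=\varrho/(s_0+\eta)>1$.

Fix a unit vector $v_1$ in the first subspace. Also fix $k$, all perturbations other than $\xi_k$, and the component of $\xi_k$ orthogonal to $v_1$. Suppose two values of $v_1^T\xi_k$ both lead to $\mathcal G$.

The two trajectories stay within $O(m\gamma)\le\eta$ of each other, and their difference evolves by (13). The two values therefore differ by at most $C\Lambda^{-m}/\sigma$. By Fubini's theorem, $\mathbb P(\mathcal G)\le C\Lambda^{-m}/\sigma\to0$. This contradicts Step 1. ∎

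For fixed $(J,\nu)$, define the *fast map* by dropping the terms of order $\gamma$ from (7) and (8):

$$
\Phi(x)=x-Kw_0,\qquad w_0=a_0x-\nu,\qquad a_0=\frac{(\nu^TKx)_+}{x^TKx},
$$

with $a_0=0$ at $x=0$. It satisfies $\nu^TKw_0=-w_0^TKw_0$. In particular,

$$
\nu^T\Phi(x)\ge\nu^Tx .
\tag{14}
$$

**Proposition 5 (Balance).** *Let $\varphi(J,\nu,x)\le0$ be continuously differentiable and vanish for $\|x\|\le\epsilon$, for some $\epsilon>0$. Suppose $\varphi(J,\nu,\Phi(x))\le\varphi(J,\nu,x)$ whenever $J$ has rank $N$. Then*

$$
\int\frac Gs\,\frac{\nabla_x\varphi^TK\nu}{\nu^TK\nu}\,d\pi\le0 .
\tag{15}
$$

*Proof.* Let $\varphi_t$ be the value of $\varphi$ at time $t$, and define

$$
Z=\gamma^{-1}\big[\varphi_{k+1}-\varphi(J_k,\nu_k,\Phi(x_k))\big]\mathbf 1_{\{\|x_k\|>\epsilon\}} .
$$

The hypotheses give $\varphi_{k+1}-\varphi_k\le\gamma Z$. By telescoping, the left side has expectation $O(1/T)=o(\gamma)$. Hence $\liminf\mathbb EZ\ge0$.

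For $\|x\|>\epsilon$ we have $|a-a_0|\le C\gamma$ and

$$
x^+=\Phi(x)-(a-a_0)Kx+e .
$$

By (8), $Z$ is uniformly bounded. With probability tending to one, both $a$ and $a_0$ are positive, and then $a-a_0=\gamma cG/(x^TKx)$. Since $w_k$ and $\omega_k$ tend to zero in probability,

$$
Z+cG\,\frac{\nabla_x\varphi^TKx}{x^TKx}\to0\quad\text{in probability}.
$$

The second term is bounded and continuous, because it vanishes near $x=0$. Taking expectations proves (15). ∎

**Proposition 6 (Lyapunov Function at the Threshold).** *Let $(J,\nu,\tau)$ range over a compact set on which $J$ has rank $N$, $\nu\ne0$ and $\tau>0$. Write $R=\|x-\tau\nu\|$. There are a constant $C\ge2$ and a function $V_\tau(J,\nu,x)$, smooth for small $R$, with the following properties for small $R$.*

*(a) $V_\tau=R^2/2+O(R^3)$. If $x$ is parallel to $\nu$, then $V_\tau=R^2/2$ and $\nabla_xV_\tau=x-\tau\nu$.*

*(b) $\|\Phi(x)-\tau\nu\|\le CR$.*

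*(c) If $\tau>\mu/2$ and $R^2\le(\tau-\mu/2)/C$, then $V_\tau(\Phi(x))\le V_\tau(x)$.*

*Proof.* For small $R$ we have $a_0>0$, $x^TKw_0=0$ and $w_0=O(R)$. This gives (b).

Put $b=K^{1/2}\nu$ and $h=K^{1/2}w_0$. Let $P$ be the orthogonal projection onto $b^\perp$, and set

$$
v=Ph=a_0PK^{1/2}x,\qquad D=\tau I-\tfrac12PKP,\qquad Q(v)=\frac{\|v\|^2\,b^TKv}{\|b\|^2}.
$$

Define

$$
V_\tau=\tfrac12R^2-\tfrac12Q(v).
$$

The vector $v$ is $O(R)$ and vanishes when $x$ is parallel to $\nu$. This gives (a).

For (c), a superscript $+$ now denotes evaluation at $\Phi(x)$. The matrix $PKP$ has the same nonzero eigenvalues as $K^{1/2}PK^{1/2}$, the deflated matrix in (3). Hence

$$
(\tau-\mu/2)I\preceq D\preceq\tau I .
$$

Since $b^Th=-\|h\|^2$, we have $h=v-\|h\|^2b/\|b\|^2$ and $\|h\|^2=\|v\|^2+O(\|v\|^4)$. It follows that

$$
\tfrac12(R^+)^2-\tfrac12R^2=-\tau\|h\|^2+\tfrac12h^TKh=-v^TDv-Q(v)+O(\|v\|^4).
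\tag{16}
$$

The cubic term nearly cancels over two steps, as in the normal form of a period doubling bifurcation (Kuznetsov, 2004). To see this, note that the derivative of $v$ with respect to $x$ is $\tau^{-1}PK^{1/2}+O(R)$, and that $\Phi(x)-x=-K^{1/2}h$. Therefore

$$
v^++v=\tfrac2\tau Dv+O(R\|v\|).
$$

In particular $\|v^+\|\le C\|v\|$. Because $Q$ is an odd cubic form,

$$
|Q(v^+)+Q(v)|\le C\|v\|^2\big(\|Dv\|+R\|v\|\big)\le v^TDv+CR^2\|v\|^2 .
$$

The last step uses $\|Dv\|^2\le\tau\,v^TDv$ and $\|v\|\le CR$. Combining this with (16),

$$
\begin{aligned}
V_\tau^+-V_\tau&=-v^TDv-\tfrac12\big(Q(v^+)+Q(v)\big)+O(\|v\|^4)\\
&\le\big(-\tfrac12(\tau-\mu/2)+CR^2\big)\|v\|^2 .
\end{aligned}
$$

Enlarging $C$ proves (c). ∎

**Proof of Theorem 2.** The limit $F\to0$ is already established. We distinguish two cases.

**Case 1: $d$ has a finite limit.** Proposition 4 gives the first relation in (12). In particular $s\ge\kappa/2$, since $N\ge2$ implies $\mu\ge\kappa$.

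*Sign of $G$.* Apply Proposition 5 to $\varphi=-\zeta(J,\nu)\psi(\nu^Tx)$. Here $\zeta\ge0$ is a smooth bump function, and $\psi$ is smooth, nondecreasing and zero on a neighborhood of $(-\infty,0]$. The monotonicity hypothesis follows from (14). We obtain

$$
\int\zeta\,\psi'(s\|\nu\|^2)\,\frac Gs\,d\pi\ge0 .
$$

If some point of the support had $G<0$, concentrating $\zeta$ and $\psi'$ near that point would contradict this inequality. Hence $G\ge0$, and $\tilde\pi=(G/s)\pi$ is a nonnegative measure.

*Reflection.* Suppose $(J_0,\nu_0,s_1)$ lies in the support of $\tilde\pi$ with $s_1>\mu_0/2$. Consider the closed set

$$
\Sigma=\{s:(J_0,\nu_0,s)\in\operatorname{supp}\tilde\pi\}.
$$

We claim that there is $c_2>0$ such that, for all $\tau\in(\mu_0/2,s_1]$,

$$
\tau+y\in\Sigma\ \text{ and }\ 0<y\le c_2\sqrt{\tau-\mu_0/2}\quad\Longrightarrow\quad\tau-y\in\Sigma .
\tag{17}
$$

To prove this, let $\zeta\ge0$ be a bump at $(J_0,\nu_0)$, so narrow that $\tau-\mu/2\ge\frac12(\tau-\mu_0/2)$ on its support. Let $\mathcal B$ be the ball around $\tau\nu$ of radius $R_0=c_1\sqrt{\tau-\mu_0/2}$. By Proposition 6, we can choose $c_1>0$ independently of $\tau$ so that $\mathcal B$ stays away from the origin and

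$$
V_\tau\ge R^2/4,\qquad V_\tau\circ\Phi\le V_\tau\qquad\text{on }\mathcal B .
$$

Put $\ell=(R_0/2C)^2$, with $C$ as in Proposition 6. Let $\chi\le0$ be smooth, nondecreasing and zero on $[\ell,\infty)$. Define $\varphi=\zeta\,\chi(V_\tau)$ on $\mathcal B$ and $\varphi=0$ elsewhere.

If $\varphi(x)<0$, then $R<R_0/C$. In that case $\Phi(x)\in\mathcal B$ and $\varphi(\Phi(x))\le\varphi(x)$. If $\varphi(x)=0$, the same inequality holds because $\varphi\le0$. Propositions 5 and 6(a) therefore give

$$
\int\zeta\,\chi'\big(\tfrac12(s-\tau)^2\|\nu\|^2\big)\,(s-\tau)\,d\tilde\pi\le0 .
\tag{18}
$$

Choose $c_2$, independently of $\tau$, so that the bound on $y$ in (17) implies $\frac12y^2\|\nu_0\|^2<\ell$. Concentrate $\chi'$ near $\frac12y^2\|\nu_0\|^2$ and shrink the support of $\zeta$. Only neighborhoods of $s=\tau+y$ and $s=\tau-y$ then contribute to (18). The first contribution is positive when $\tau+y\in\Sigma$. The second is zero for sufficiently narrow bumps when $\tau-y\notin\Sigma$. This proves (17).

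*Conclusion.* By (17), every point of $\Sigma\cap(\mu_0/2,s_1]$ has an interval immediately to its left contained in $\Sigma$. Since $\Sigma$ is closed, it contains $[\mu_0/2,s_1]$.

Now take $\tau=\mu_0/2+\eta$ and $y=2\eta$. For small $\eta>0$ we have $\tau+y\in\Sigma$ and $y\le c_2\sqrt\eta$. So (17) gives $\mu_0/2-\eta\in\Sigma$, contrary to Proposition 4.

Thus $\tilde\pi$ is carried by $\{s=\mu/2\}$, and (12) holds. The three relations in (12) say that

$$
s=\max\{d/\|\nu\|,\ \mu/2\}.
$$

Under the limiting law, $\|r\|/\gamma$ becomes $s\|\nu\|$ and $\gamma\alpha$ becomes $1/s$. Both asserted ratios therefore tend to one.

**Case 2: $d\to\infty$.** By (7), (8) and $\|x\|\le d+C$,

$$
(\nu^Tx)^+-\nu^Tx\ge-\gamma c\,aG-C\gamma\omega d .
$$

Averaging over $k$ gives

$$
\mathbb E[-aG]\le Cd\Big(\frac1{\gamma T}+\mathbb E\omega\Big)=o(d).
$$

Also $aG_+\le a\|x\|(\|x\|-d)_+\le C$. Hence $\mathbb E[a|G|]=o(d)$.

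On the other hand, $a|G|\ge\frac12a\|x\|\,\big|\|x\|-d\big|$, and $a\|x\|=\|\nu\|+o(1)$ in probability. It follows that $\|r\|/\delta\to1$ and $\alpha\delta/\|\nu\|\to1$. Since $\mu\|\nu\|$ is bounded and $\delta/\gamma\to\infty$, these are the asserted limits. ∎
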